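\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{result}{Main theoretical result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\mmse}{\mathrm{MMSE}}

\title{Bayes-optimal subspace clustering:\\ Two tangent planes \& a short proof of the error formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $k$ Gaussians with sparse means is a basic model of subspace clustering. Pesce, Loureiro, Krzakala and Zdeborov\'a expressed its optimal clustering error, in the proportional limit, through a variational problem over $k\times k$ matrices. We give a short, self-contained proof of their formula. The free energy is convex in the signal-to-noise ratios, and the two bounds that identify its limit are two of its tangent planes. The proof needs no interpolation path, cavity computation or theory of Hamilton--Jacobi equations. It treats the error on the labels themselves, up to permutation and without side information. It applies whenever the variational problem has a unique solution, which we show to be the case for all but countably many signal-to-noise ratios.
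\end{abstract}

\section{Introduction}

The groups in a high-dimensional data set often differ along only a small fraction of the coordinates. Gaussian mixtures with sparse centroids describe this situation, and they are simple enough to be solved exactly. The main theorem of Pesce, Loureiro, Krzakala and Zdeborov\'a \cite{PLKZ} is a formula for the smallest clustering error that any method can reach in this model, and the statistical part of their phase diagram rests on it. They obtain it from the general theory of low-rank matrix estimation, whose proofs are long and whose conclusions concern the product of centroids and labels. How much of that theory does the formula \emph{need}? And how does one pass from the product to the \emph{labels}, which are defined only up to a permutation? In this note we answer both questions with a direct proof. Its tools are the first two derivatives of the free energy of a Gaussian channel, the Efron--Stein inequality, and the fact that a characteristic function determines a distribution.

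\section{Model \& setting}
\label{sec:model}

Fix $k\ge2$, a density $\rho\in(0,1]$ and a signal-to-noise ratio $\lambda>0$, and set $\beta=\lambda/\rho$. Let $\Pi=I_k-\one\one^\top/k$ be the projection onto $\one^\perp$. Class $c$ is encoded by the vector $\Pi e_c$. Let $P_u$ be uniform on these $k$ vectors, and let $P_v=\rho\,\mathcal N(0,I_k)+(1-\rho)\delta_0$. The matrices $U\in\R^{n\times k}$ and $V\in\R^{d\times k}$ have independent rows $u_\nu\sim P_u$ and $v_i\sim P_v$. With $s=\rho d$, the samples are the columns of
\begin{equation}
X=\sqrt{\lambda/s}\;VU^\top+W=\sqrt{\beta/d}\;VU^\top+W .
\end{equation}
The letters $W,w$ always denote independent standard Gaussian noise. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the entrywise inner product and norm. Limits are taken as $d\to\infty$ with $\alpha_d:=n/d\to\alpha\in(0,\infty)$, and $K$ denotes constants that do not depend on $d$.

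The error of an estimator $\tilde U=\tilde U(X)\in\R^{n\times k}$ is measured after the best renaming of the classes:
\begin{equation}
\label{eq:mse}
\mse(\tilde U)=\frac1n\,\E\min_\sigma|\tilde U\sigma-U|^2,\qquad \mmse=\inf_{\tilde U}\mse(\tilde U),
\end{equation}
where $\sigma$ runs over the $k\times k$ permutation matrices.\footnote{In \cite[eq.~(5)]{PLKZ} the square is omitted and the minimum is printed outside the expectation. It has to be read as in \eqref{eq:mse}. Indeed $\E[U\mid X]=0$ by symmetry, so with a fixed permutation the zero estimator would be optimal for every $\lambda$. One can also break the symmetry by vanishing side information. That version of the formula is proved along the way, in \eqref{eq:oracle}.}

Our \textbf{main contributions} are the following.
\begin{itemize}[wide=1pt,noitemsep]
\item We derive the replica formula from two tangent planes of the finite-size free energy. The same two inequalities identify the limiting overlap (Sec.~\ref{sec:planes}).
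\item We obtain the concentration needed for this from a one-line entropy inequality. It is applied to only one of the two factors, and the unbounded prior is never truncated (Sec.~\ref{sec:conc}).
\item We remove the side information and reach the error \eqref{eq:mse} by setting aside a few unlabelled samples (Sec.~\ref{sec:labels}).
\item We prove that the minimizer in the formula is unique outside a countable set of $\lambda$ (App.~\ref{app:unique}). Uniqueness is presupposed in \cite{PLKZ}.
\end{itemize}

\paragraph{Related works:}
The formula for dense Gaussian mixtures was predicted in \cite{Lesieur}. The proof to which \cite{PLKZ} appeals is due to Miolane \cite{Miolane} and builds on \cite{LM}. It combines Guerra's interpolation with the Aizenman--Sims--Starr cavity scheme. A second route is adaptive interpolation, where the path solves a differential equation \cite{BMM,Reeves}. A third route shows that the limiting free energy is the viscosity solution of a Hamilton--Jacobi equation, and then that Hopf's formula \cite{Hopf} gives this solution \cite{Chen,CMX,DM}. The short proof of El Alaoui and Krzakala \cite{EK} for symmetric matrices uses the sign of a remainder term, and that term has no sign in the rectangular problem.

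Closest to Sec.~\ref{sec:planes} is the work of Chen, Mourrat and Xia \cite{CMX}, who discovered that joint convexity of the free energy selects the right solution. Chen, Ho and Issa \cite[Prop.~6.1]{CHI} have recently used tangent hyperplanes at finite size to obtain a Hopf formula for vector spin glasses. The geometric idea is therefore not ours. It becomes very short here because the tangent planes at zero signal are explicit, and only one further point has to be controlled.

The decay of posterior correlations under weak side information is a standard device \cite{Montanari,Eldan}. Concentration of matrix overlaps is usually deduced from that of a derivative of the Hamiltonian \cite{Barbier,CI}. Reeves \cite{Reeves} instead ties it to the variance of the free energy through a pathwise identity in continuous time. Inequality \eqref{eq:entropy} below is a one-sided, one-step substitute for his argument.

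Finally, the error formulas of \cite{Miolane,Reeves,CI} concern either the product $VU^\top$ or a factor observed with side information of positive strength. They do not by themselves give \eqref{eq:mse}; see the comments after \cite[Thm.~2]{Reeves} and \cite[Thm.~1.3]{CI}. Concentration of the overlap modulo a symmetry group is proved in \cite{YWF} for positive semidefinite interactions, by the method of \cite{EK}.

\section{Main theoretical results}
\label{sec:results}

\paragraph{Statistical reconstruction:}
For a $k\times k$ matrix $A\succeq0$ and $b\in\R^k$, let $Z_u(A,b)$ and $Z_v(A,b)$ be the averages of $\exp(b\cdot x-x\cdot Ax/2)$ over $x\sim P_u$ and $x\sim P_v$. Explicitly,
\[
Z_u(A,b)=\frac1k\sum_{c=1}^k e^{\,b\cdot\Pi e_c-\Pi e_c\cdot A\Pi e_c/2},\qquad
Z_v(A,b)=1-\rho+\rho\,\frac{e^{\,b\cdot(I+A)^{-1}b/2}}{\sqrt{\det(I+A)}} .
\]
With $u\sim P_u$ and $v\sim P_v$, put
\[
\psi_u(A)=\E\log Z_u(A,Au+A^{1/2}w),\qquad \psi_v(A)=\E\log Z_v(A,Av+A^{1/2}w).
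\]
The replica-symmetric potential is\footnote{In \cite{PLKZ} the symbols $u_*$ and $v_*$ inside $Z_u$ and $Z_v$ are interchanged by a misprint. The square roots restrict $M_u$ and $M_v$ to positive semidefinite matrices.}
\begin{equation}
\Phi_{\rm rs}(M_u,M_v)=\frac{\alpha\beta}{2}\Tr(M_uM_v)-\psi_v(\alpha\beta M_u)-\alpha\,\psi_u(\beta M_v).
\end{equation}

\begin{result}
\label{res:main}
For all $k,\rho,\alpha,\lambda$, the minimum in
\begin{equation}
\label{eq:var}
\min_{M_u\succeq0}\ \sup_{M_v\succeq0}\ \Phi_{\rm rs}(M_u,M_v)
\end{equation}
is attained. Whenever the minimizer $M_u^\star$ is unique,
\begin{equation}
\label{eq:main}
\lim_{d\to\infty}\mmse=\frac{k-1}{k}-\Tr M_u^\star .
\end{equation}
For fixed $k,\rho,\alpha$, the minimizer is unique for all but countably many $\lambda$.
\end{result}

Formula \eqref{eq:main} is Main theoretical result 1 of \cite{PLKZ}. It is proved in Secs.~\ref{sec:conc}--\ref{sec:labels}. The last assertion is a supplement that is not used in that proof. The state evolution of message passing, which is the second result of \cite{PLKZ}, is a separate statement and is not treated here.

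\paragraph{Gaussian channels:}
We use the following classical identities \cite{GSV,PP}. A proof is recalled in App.~\ref{app:channel}.

\begin{lemma}
\label{lem:channel}
Let $x$ be a random vector with $\E e^{b\cdot x}<\infty$ for all $b$. For a matrix $R\succeq0$ let $y=R^{1/2}x+w$. Let $\Lambda=\Lambda(y)$ be the log-density of $y$ relative to the standard Gaussian measure, and put $m=\E[x\mid y]$ and $C=\Cov(x\mid y)$. Then $\E\Lambda$ and $\E\,mm^\top$ are $C^1$ in $R$ up to the boundary of the cone, and their derivatives in a symmetric direction $H$ are
\[
\partial_H\,\E\Lambda=\tfrac12\,\E\,m\cdot Hm,\qquad \partial_H\,\E\,mm^\top=\E\,CHC .
\]
In particular $\E\,mm^\top$ is nondecreasing in $R$. Also $\E\Lambda$ is convex, since $\partial_H^2\,\E\Lambda=\frac12\E|C^{1/2}HC^{1/2}|^2$.
\end{lemma}

We apply the lemma to $x=(VU^\top/\sqrt d,\,U,\,V)$. For $t\ge0$ and $k\times k$ matrices $A,B\succeq0$, consider the observation
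\begin{equation}
\label{eq:Y}
Y=\big(\sqrt{t/d}\;VU^\top+W,\quad UA^{1/2}+W_u,\quad VB^{1/2}+W_v\big).
\end{equation}
Its matrix $R$ is linear in $(t,A,B)$, and the clustering problem is the point $(\beta,0,0)$. Let $\Gamma,\hat U,\hat V$ be the conditional means of $VU^\top,U,V$ given $Y$. Define the free energy and the overlaps by
\[
F(t,A,B)=\frac1d\,\E\Lambda,\qquad Q_u=\frac1n\,\E\,\hat U^\top\hat U,\qquad Q_v=\frac1d\,\E\,\hat V^\top\hat V .
\]
Then $F$ is convex, $Q_u$ and $Q_v$ are nondecreasing in $(t,A,B)$, and
\begin{equation}
\label{eq:grad}
\partial_tF=\frac{\E|\Gamma|^2}{2d^2},\qquad \nabla_AF=\frac{\alpha_d}{2}\,Q_u,\qquad \nabla_BF=\frac12\,Q_v .
\end{equation}
Jensen's inequality gives $\E|\Gamma|^2\le nd$ and $0\preceq Q_u,Q_v\preceq I$. So $F$ is Lipschitz, uniformly in $d$. It is nonnegative and vanishes at the origin.

When $A=B=\eps I$, the model is invariant under multiplying $U,V,W_u,W_v$ on the right by a common permutation matrix. The overlaps then commute with all permutation matrices. Since also $\hat U\Pi=\hat U$, at such points
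\begin{equation}
\label{eq:scalar}
Q_u=p\,\Pi,\qquad Q_v\Pi=q\,\Pi\qquad\text{for some }p,q\in[0,1].
\end{equation}

\section{Concentration under weak side information}
\label{sec:conc}

In this section we find one point near $(t,0,0)$ at which $\partial_tF$ is determined by the two overlaps.

\begin{lemma}
\label{lem:var}
$\Var\Lambda\le Kd$, uniformly for $(t,A,B)$ in a bounded set.
\end{lemma}

\begin{proof}
As a log-Laplace transform, $\Lambda$ is convex in $Y$, with gradient $(\sqrt{t/d}\,\Gamma,\hat UA^{1/2},\hat VB^{1/2})$. Let $\zeta$ run over the independent variables in \eqref{eq:Y}, namely the rows of $U,V$ and the entries of $W,W_u,W_v$. Since $Y$ is affine in each $\zeta$ separately, $\Lambda$ is convex in each $\zeta$. So if $\Lambda_\zeta$ is obtained by replacing $\zeta$ with an independent copy $\zeta'$, then $(\Lambda-\Lambda_\zeta)_+\le|\nabla_\zeta\Lambda|\,|\zeta-\zeta'|$. The Efron--Stein inequality \cite[Thm.~3.1]{BLM}, followed by Cauchy--Schwarz, gives
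\[
\Var\Lambda\le\sum_\zeta\E(\Lambda-\Lambda_\zeta)_+^2\le K\sum_\zeta\big(\E|\nabla_\zeta\Lambda|^4\big)^{1/2}.
\]
The derivatives in the noise variables are the entries of the gradient above. The others are
\[
\nabla_{u_\nu}\Lambda=\frac td\sum_i\Gamma_{i\nu}v_i+A\hat u_\nu,\qquad
\nabla_{v_i}\Lambda=\frac td\sum_\nu\Gamma_{i\nu}u_\nu+B\hat v_i .
\]
By Jensen's inequality the entries of $\Gamma,\hat U,\hat V$ are bounded in $L^8$, as are those of $U,V$. Hence each of the $nd$ entries of $W$ contributes $O(1/d)$, and each of the $O(d)$ other variables contributes $O(1)$.
\end{proof}

Let $\Sigma$ be the conditional covariance matrix, given $Y$, of the $k(n+d)$ entries of $(U,V)$.

\begin{lemma}
\label{lem:conc}
Fix $t>0$. There is a sequence $\eps_d\to0$ such that, at the point $(t,\eps_dI,\eps_dI)$,
\begin{equation}
\label{eq:conc}
d^{-2}\,\E|\Sigma|^2+\E\big|\hat V^\top\hat V/d-Q_v\big|\longrightarrow0 .
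\end{equation}
It can be chosen above any given nonnegative sequence $\eta_d\to0$.
\end{lemma}

\begin{proof}
Work at $(t,\eps I,\eps I)$ and put $\delta=d^{-1/4}$. We show that the integral of the left side of \eqref{eq:conc} over $\eps\in[0,1]$ is at most $K\delta$. It is then at most $K\sqrt\delta$ at some $\eps_d\in[\eta_d,\eta_d+\sqrt\delta]$.

For the first term, Lemma~\ref{lem:channel} gives $\frac{\rm d}{{\rm d}\eps}\E(|\hat U|^2+|\hat V|^2)=\E|\Sigma|^2$. Hence $\int_0^1\E|\Sigma|^2\,{\rm d}\eps\le Kd$.

For the second term, fix a unit vector $e\in\R^k$ and make one more observation, $z=\sqrt\delta\,Ve+w$. Let $\Lambda'$ be the log-density of $(Y,z)$. It has the law of $\Lambda$ at $(t,\eps I,\eps I+\delta ee^\top)$, because the matrices $R$ of independent Gaussian observations add. Now $\E[\Lambda'-\Lambda\mid Y]$ is the relative entropy of the law of $z$ given $Y$ with respect to $\mathcal N(0,I)$. Every law $\mu$ with mean $\theta$ satisfies
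\[
D\big(\mu\,\|\,\mathcal N(0,I)\big)=D\big(\mu\,\|\,\mathcal N(\theta,I)\big)+|\theta|^2/2\ \ge\ |\theta|^2/2 .
\]
Here $\theta=\sqrt\delta\,\hat Ve$, so
\begin{equation}
\label{eq:entropy}
a:=\frac{|\hat Ve|^2}{d}\ \le\ b:=\frac{2}{\delta d}\,\E[\Lambda'-\Lambda\mid Y].
\end{equation}
Write $r(\eps)=\E a=e\cdot Q_ve\in[0,1]$. By \eqref{eq:grad} and the monotonicity of $Q_v$, we have $\E b\le r(\eps+\delta)$. By Lemma~\ref{lem:var}, $\E|b-\E b|\le K/(\delta\sqrt d)=K\delta$. Since $a\le b$,
\[
\E|a-\E a|\le\E|b-\E b|+2\,\E(b-a)\le K\delta+2\big(r(\eps+\delta)-r(\eps)\big).
\]
The integral of the right side over $[0,1]$ is at most $(K+2)\delta$. By polarization, finitely many vectors $e$ control every entry of the symmetric matrix $\hat V^\top\hat V/d-Q_v$.
\end{proof}

We record three consequences at the point $(t,\eps_dI,\eps_dI)$. First, each entry of $\Gamma-\hat V\hat U^\top$ is a sum of $k$ entries of $\Sigma$, and no entry of $\Sigma$ is used twice. Therefore
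\begin{equation}
\label{eq:factor}
\E|\Gamma-\hat V\hat U^\top|^2\le k\,\E|\Sigma|^2=o(d^2).
\end{equation}
Second, $|\hat V\hat U^\top|^2=\ip{\hat U^\top\hat U}{\hat V^\top\hat V}$ and $|\hat U^\top\hat U|\le n$. So \eqref{eq:grad}, \eqref{eq:conc} and \eqref{eq:factor} give
\begin{equation}
\label{eq:slope}
\partial_tF=\frac\alpha2\ip{Q_u}{Q_v}+o(1).
\end{equation}
Third, if $T$ is a function of $Y$ with $\E|T|^2=O(d)$, then conditioning on $Y$ gives
\begin{equation}
\label{eq:orth}
\E\big|\ip{T}{U-\hat U}\big|\le\E\big[\,|T|\,|\Sigma|^{1/2}\big]=o(d),\qquad\text{and likewise with }V-\hat V .
\end{equation}

\section{Tangent planes and the replica formula}
\label{sec:planes}

For $t>0$ and $M\succeq0$ define
\[
\psi_u^*(M)=\sup_{A\succeq0}\Big\{\tfrac12\ip AM-\psi_u(A)\Big\},\qquad
G_t(M)=\psi_v(\alpha tM)-\alpha\psi_u^*(M),\qquad g(t)=\sup_{M\succeq0}G_t(M).
\]
The substitution $A=\beta M_v$ shows that $\sup_{M_v}\Phi_{\rm rs}(M,M_v)=-G_\beta(M)$. The minimizers in \eqref{eq:var} are therefore the maximizers of $G_\beta$.

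\begin{proposition}
\label{prop:rs}
For every $t>0$ we have $F(t,0,0)\to g(t)$. Let $(\bar Q_u,\bar Q_v)$ be any limit point of the overlaps at the points given by Lemma~\ref{lem:conc}. Then $\bar Q_u$ maximizes $G_t$, and $\ip{\bar Q_u}{\bar Q_v}>0$ unless $\bar Q_u=0$.
\end{proposition}

\begin{proof}
\emph{The first plane.} At a point $(0,A,B)$ the rows of $U$ and $V$ are observed separately. Thus $\Gamma=\hat V\hat U^\top$ with independent factors, and we have exactly
\[
F(0,A,B)=\alpha_d\psi_u(A)+\psi_v(B),\qquad \partial_tF(0,A,B)=\frac{\alpha_d}2\ip{Q_u}{Q_v},\qquad Q_v=2\nabla\psi_v(B).
\]
The convex function $F$ lies above its tangent plane at this point. So for any $A_0\succeq0$,
\[
F(t,A_0,0)\ge\alpha_d\psi_u(A)+\psi_v(B)+\frac{\alpha_d}2\ip{tQ_v+A_0-A}{Q_u}-\frac12\ip B{Q_v}.
\]
Given $M\succeq0$, choose $B=\alpha_dtM$, which fixes $Q_v$, and then choose $A=A_0+tQ_v$. The third term vanishes, and the fourth equals $-\frac{\alpha_d}2\ip{A-A_0}M$. Hence
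\begin{equation}
\label{eq:lower}
F(t,A_0,0)\ge\psi_v(\alpha_dtM)-\alpha_d\psi_u^*(M)+\frac{\alpha_d}2\ip{A_0}M .
\end{equation}
Taking $A_0=0$ gives $\liminf F(t,0,0)\ge g(t)$. (Other values of $A_0$ are used only in App.~\ref{app:unique}.)

\emph{The second plane.} Take any subsequence along which $F(t,0,0)\to f$ and the overlaps at $(t,\eps_dI,\eps_dI)$ converge to $(\bar Q_u,\bar Q_v)$. Evaluate the tangent plane at that point at $(0,A,B)$. By \eqref{eq:grad}, \eqref{eq:slope} and the Lipschitz bound on $F$, we get in the limit
\begin{equation}
\label{eq:upper}
\alpha\psi_u(A)+\psi_v(B)\ge f+\frac\alpha2\ip A{\bar Q_u}+\frac12\ip{B-\alpha t\bar Q_u}{\bar Q_v}\qquad\text{for all }A,B\succeq0 .
\end{equation}
Choose $B=\alpha t\bar Q_u$ and optimize over $A$. This gives $f\le G_t(\bar Q_u)\le g(t)$. The first plane gave $f\ge g(t)$, so equality holds throughout. This proves the first two claims.

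Suppose finally that $\ip{\bar Q_u}{\bar Q_v}=0$. Since $f\ge0$, inequality \eqref{eq:upper} with $B=0$ gives $\psi_u(aI)\ge\frac a2\Tr\bar Q_u$ for all $a>0$. But $\psi_u(0)=0$, and $\nabla\psi_u(0)=0$ because $P_u$ is centered. Hence $\bar Q_u=0$.
\end{proof}

We also need the usual envelope argument.

\begin{lemma}
\label{lem:envelope}
The function $g$ is convex. For every maximizer $M$ of $G_t$, the number $h_t(M)=\alpha\ip M{\nabla\psi_v(\alpha tM)}$ is a subgradient of $g$ at $t$. If $G_\beta$ has a unique maximizer, then $g$ is differentiable at $\beta$.
\end{lemma}

\begin{proof}
When $\psi_u^*(M)<\infty$, the function $t\mapsto G_t(M)$ is convex with derivative $h_t(M)$. This gives the first two claims. By Proposition~\ref{prop:rs}, each $G_t$ has a maximizer $M_t\preceq I$. Since $g$ is continuous and $G_t(M)$ is upper semicontinuous in $(t,M)$, every limit point of $M_t$ as $t\to\beta$ maximizes $G_\beta$. Under uniqueness, the subgradients $h_t(M_t)$ therefore have the same limit from both sides of $\beta$.
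\end{proof}

\section{Reconstruction limits without side information}
\label{sec:labels}

We now prove \eqref{eq:main}. Assume that $M_u^\star$ is unique, and work at the point $(\beta,\eps_dI,\eps_dI)$ of Lemma~\ref{lem:conc}, where the first component of $Y$ is $X$. Proposition~\ref{prop:rs} gives $Q_u\to M_u^\star$, so
\begin{equation}
\label{eq:oracle}
\frac1n\,\E|U-\hat U|^2=\frac{k-1}k-\Tr Q_u\ \longrightarrow\ \frac{k-1}k-\Tr M_u^\star .
\end{equation}
It remains to compare the MMSE with the left side. Note that projecting each row of a matrix onto the simplex $\mathrm{conv}\{\Pi e_1,\dots,\Pi e_k\}$ is a contraction. It commutes with permutations of the columns and fixes $U$ and $\hat U$.

\paragraph{No estimator does better:}
Let $\tilde U$ be a function of $X$. After projection we may assume $|\tilde U|^2\le n$. Expanding the square around $\hat U$ gives
\[
\min_\sigma|\tilde U\sigma-U|^2\ge|U-\hat U|^2-2\sum_\sigma\big|\ip{\tilde U\sigma-\hat U}{U-\hat U}\big| .
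\]
By \eqref{eq:orth} the sum has expectation $o(d)$, uniformly in $\tilde U$. So $\liminf\mmse$ is at least the limit in \eqref{eq:oracle}.

\paragraph{An estimator that does as well:}
If $M_u^\star=0$, take $\tilde U=0$. Otherwise the last claim of Proposition~\ref{prop:rs} shows that the number $q=q_d$ in \eqref{eq:scalar} satisfies $\liminf q>0$. The idea is that the columns of $\hat U$ are, up to scale, the centers of a Gaussian mixture that we can sample without side information.

We allow the estimator to use $\ell\to\infty$ further unlabelled samples $x_1,\dots,x_\ell$ with the same $V$. This is harmless. Given $n$ samples, set aside $\ell=\lfloor\sqrt n\rfloor$ of them, estimate their labels by $0$, and apply the construction to the other $n-\ell$. The ratio $(n-\ell)/d$ still tends to $\alpha$, and the samples set aside add at most $\ell/n$ to the error.

\emph{Step 1: the product needs no side information.} Let $\Gamma_0=\E[VU^\top\mid X]$. The convex functions $F(\cdot,0,0)$ and $F(\cdot,\eps_dI,\eps_dI)$ both converge to $g$, which is differentiable at $\beta$ by Lemma~\ref{lem:envelope}. Their derivatives at $\beta$ lie between their left and right difference quotients, so both tend to $g'(\beta)$. Since $\Gamma_0=\E[\Gamma\mid X]$, we get from \eqref{eq:grad}
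\[
\E|\Gamma-\Gamma_0|^2=2d^2\big(\partial_tF(\beta,\eps_dI,\eps_dI)-\partial_tF(\beta,0,0)\big)=o(d^2).
\]
With \eqref{eq:factor}, this gives $|\Gamma_0-\hat V\hat U^\top|=o_P(d)$. Moreover $|V|=O_P(\sqrt d)$, and $\hat V^\top V/d=Q_v+o_P(1)$ by \eqref{eq:conc} and \eqref{eq:orth}. Therefore, with errors measured in the norm $|\cdot|$,
\begin{equation}
\label{eq:theta}
\Theta:=\frac{\Gamma_0^\top V\Pi}{d\sqrt n}=\frac{\hat UQ_v\Pi}{\sqrt n}+o_P(1)=\frac{q\,\hat U}{\sqrt n}+o_P(1).
\end{equation}

\emph{Step 2: the extra samples determine $\Theta$ up to permutation.} Put $y_j=\Gamma_0^\top x_j/\sqrt{\beta nd}$. Given $(X,V)$, these vectors are independent with law
\[
\frac1k\sum_{c=1}^k\mathcal N(\Theta e_c,S),\qquad S=\frac{\Gamma_0^\top\Gamma_0}{\beta nd}.
\]
Let $\xi\sim\mathcal N(0,I_n)$ be independent of everything else, and define
\[
\varphi_\Theta(\xi)=\frac1k\sum_{c=1}^ke^{{\rm i}\,\xi\cdot\Theta e_c},\qquad
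\hat\varphi(\xi)=\frac{e^{\xi\cdot S\xi/2}}{\ell}\sum_{j=1}^\ell e^{{\rm i}\,\xi\cdot y_j}.
\]
Given $(X,V,\xi)$, the variable $\hat\varphi(\xi)$ has mean $\varphi_\Theta(\xi)$ and variance at most $e^{\xi\cdot S\xi}/\ell$. Since $\E\,\xi\cdot S\xi=\E\Tr S\le1/\beta$, it follows that $\hat\varphi(\xi)-\varphi_\Theta(\xi)\to0$ in probability.

Now draw $V'$ from the conditional law of $V$ given all $n+\ell$ samples, and put $\Theta'=\Gamma_0^\top V'\Pi/(d\sqrt n)$. The matrices $V'$ and $V$ have the same joint law with the samples, and the function $\hat\varphi$ depends only on the samples. So $\hat\varphi(\xi)-\varphi_{\Theta'}(\xi)\to0$ in probability as well. (This is the idea behind Doob's consistency theorem \cite{Doob}.) As $\varphi_\Theta$ and $\varphi_{\Theta'}$ are bounded by $1$,
\[
\Delta(\Theta,\Theta'):=\E_\xi\big|\varphi_\Theta(\xi)-\varphi_{\Theta'}(\xi)\big|^2\longrightarrow0\quad\text{in probability.}
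\]

Both $\Delta(\Theta,\Theta')$ and $\min_\sigma|\Theta'\sigma-\Theta|$ are unchanged by a rotation of $\R^n$. We may therefore regard the $2k$ columns as points of the fixed space $\R^{2k}$. There both quantities are continuous, and the first vanishes only if the second does, by uniqueness of characteristic functions. By compactness, on any bounded set the second tends to zero when the first does. Finally $|\Theta|$ is bounded in probability by \eqref{eq:theta}, and $\Theta'$ has the same law as $\Theta$. Hence
\begin{equation}
\label{eq:match}
\min_\sigma|\Theta'\sigma-\Theta|\longrightarrow0\quad\text{in probability.}
\end{equation}

\emph{Step 3: the estimator.} Let $\tilde U$ be the row-wise projection of $\sqrt n\,\Theta'/q$ onto the simplex. By \eqref{eq:theta} and \eqref{eq:match}, $\min_\sigma|\tilde U\sigma-\hat U|/\sqrt n$ tends to zero in probability. It is at most $2$, so it tends to zero in $L^2$. The triangle inequality now gives
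\[
\mse(\tilde U)\le\frac1n\,\E|U-\hat U|^2+o(1).
\]
The estimator depends only on the samples and on the independent random seed used to draw $V'$. Some fixed value of the seed does at least as well as the average. Together with \eqref{eq:oracle}, this completes the proof of \eqref{eq:main}. \qed

\section{Conclusion}

The optimal error in sparse Gaussian mixture clustering follows from the convexity of one function. A tangent plane at zero signal bounds the free energy from below. A tangent plane at a point with weak side information bounds it from above and identifies the overlap. The side information can then be discarded, because a few unlabelled samples recover its effect on the posterior mean up to the names of the classes. The estimator that we construct uses the exact posterior, so it has no bearing on the computational gap studied in \cite{PLKZ}.

\appendix
\section*{Appendix}

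\section{Analysis of the minimizers}
\label{app:unique}

We prove the last assertion of Result~\ref{res:main}. The convex function $g$ does not depend on $\lambda$ and is differentiable outside a countable set. So it suffices to show that $G_\beta$ has a unique maximizer when $g$ is differentiable at $\beta$.

\emph{There is a largest maximizer.} By \eqref{eq:scalar}, the overlap $Q_u$ at $(\beta,\eta I,\eta I)$ has the form $p_d(\eta)\Pi$, with $p_d$ nondecreasing. Let $M$ be any maximizer of $G_\beta$, let $e$ be a unit vector, and fix $\eta>0$. Then
\[
\frac{\alpha_d\eta}2\,p_d(\eta)\;e\cdot\Pi e\ \ge\ F(\beta,\eta ee^\top,0)-F(\beta,0,0)\ \ge\ \frac{\alpha\eta}2\,e\cdot Me-o(1).
\]
The first inequality uses \eqref{eq:grad} and the monotonicity of $Q_u$. The second uses \eqref{eq:lower} and $F(\beta,0,0)\to G_\beta(M)$. Hence $M\preceq p_*\Pi$, where $p_*=\inf_{\eta>0}\liminf_dp_d(\eta)$.

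Choose $\eta_d\to0$ so slowly that $\liminf_d p_d(\eta_d)\ge p_*$, and take $\eps_d\ge\eta_d$ in Lemma~\ref{lem:conc}. Proposition~\ref{prop:rs} then gives a maximizer $\bar M=\bar p\,\Pi$ with $\bar p\ge p_*$. So $M\preceq\bar M$ for every maximizer $M$.

\emph{It is the only maximizer.} This is clear if $\bar p=0$, so let $\bar p>0$. By Lemma~\ref{lem:envelope}, $h_\beta(M)=g'(\beta)=h_\beta(\bar M)$. Since $\nabla\psi_v$ is nondecreasing by Lemma~\ref{lem:channel},
\[
0=h_\beta(\bar M)-h_\beta(M)\ge\alpha\,\ip{\bar M-M}{\nabla\psi_v(\alpha\beta\bar M)} .
\]
The matrix $\nabla\psi_v(\alpha\beta\bar M)$ is positive definite on $\one^\perp$. Indeed, for nonzero $e\perp\one$, the variable $e\cdot v$ is correlated with the output $\sqrt{\alpha\beta\bar p}\;\Pi v+w$, so its conditional mean is not almost surely zero. As $0\preceq\bar M-M\preceq\bar p\,\Pi$, we conclude that $M=\bar M$. \qed

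\section{Details on the Gaussian channel}
\label{app:channel}

We prove Lemma~\ref{lem:channel}. Let $Z(R,b)=\E\exp(b\cdot x-x\cdot Rx/2)$, and let $\nabla$ act on $b$. At $b=R^{1/2}y=Rx+R^{1/2}w$, Bayes' rule gives
\[
\Lambda=\log Z,\qquad m=\nabla\log Z,\qquad C=\nabla m .
\]
For two observations with independent noises, the log-density is $\log Z(R+R',b+b')$. Given $x$, the sum $b+b'$ has law $\mathcal N((R+R')x,R+R')$. This is the additivity used in Lemma~\ref{lem:conc}.

Fix $R\succ0$ and $H\succeq0$. If $\omega$ is an independent Brownian motion, then $b_\tau=b+\tau Hx+H^{1/2}\omega_\tau$ realizes the channel with matrix $R+\tau H$. For $f=\log Z$ or $f=mm^\top$, apply It\^o's formula and replace $x$ by its conditional mean given $b_\tau$. This gives
\[
\frac{\rm d}{{\rm d}\tau}\,\E f(R+\tau H,b_\tau)=\E\,\mathcal Lf,\qquad
\mathcal L=\mathcal D+Hm\cdot\nabla,\qquad \mathcal D=\partial_H+\tfrac12\ip H{\nabla^2}.
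\]
The stochastic integrals have mean zero. Indeed, every derivative of $f$ is a polynomial in conditional moments of $x$, so by Jensen's inequality its moments are bounded uniformly in $R$.

Differentiating the definition of $Z$ gives $\mathcal DZ=0$. Consequently $\mathcal D\log Z=-\frac12m\cdot Hm$, and $Z\,\mathcal Lm=\mathcal D(Zm)=\nabla\mathcal DZ=0$. It follows that
\[
\mathcal L\log Z=\tfrac12\,m\cdot Hm,\qquad \mathcal L(mm^\top)=(\nabla m)H(\nabla m)^\top=CHC .
\]

For fixed $(x,w)$, the quantities $\Lambda,m,C$ are continuous in $R$ on the closed cone. Their moments are locally bounded in $R$. For $\Lambda$ this follows from $b\cdot\E x-\frac12\E[x\cdot Rx]\le\Lambda\le\frac12|y|^2$. So all the expectations in the lemma are continuous up to the boundary. Since positive semidefinite directions span the symmetric matrices, the two formulas hold for every $H$ and extend to the boundary. \qed

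\end{document}
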